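# Label Delay Replaces Randomness in On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization can halve the mistake bound of an on-line algorithm. We ask how much of this advantage survives when labels are delayed by $k$ trials. For every concept class it is at most a factor of $1+1/k$, and this factor is tight for every $k$. The proof transforms any randomized algorithm with $M$ expected mistakes into a deterministic algorithm that makes at most $(k+1)M$ mistakes under delay. The previous deterministic bound was $2kM$. We also determine the optimal deterministic bound exactly, as the largest value of a rank on trees. A second algorithm handles delays chosen from an arbitrary multi-set, including labels that never arrive.

## 1 Introduction

In this paper, we compare deterministic and randomized algorithms in the delayed on-line model of Mesterharm [1]. In each trial an algorithm sees an instance and predicts its label, but the correct label may be withheld for up to $k$ trials. The case $k=1$ is traditional on-line learning. There the optimal deterministic mistake bound is the Littlestone dimension [2], the optimal randomized bound $M$ is the randomized Littlestone dimension [3], and their ratio can be as large as 2.

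Mesterharm proves a lower-bound of $kM$ for delay $k$ and gives a deterministic algorithm with at most $2kM$ mistakes. For randomized algorithms the lower-bound is the truth: following Weinberger and Ordentlich [4], one runs $k$ copies in rotation. This does not help deterministic algorithms, because each copy must first be derandomized, which brings back the factor of 2. Later work treats irregular delays and batches [5, 6, 7, 8], mostly through regret bounds. To our knowledge, none of it asks whether the delay itself changes the value of randomization.

There is a reason to think it might. An algorithm that sees one instance $k$ times without feedback can imitate a coin by dividing its predictions among the labels. However, the $k$ instances may all be different, and their labels arrive at different times. The predictions must then be balanced against every possible labeling, in all the overlapping windows of length $k$.

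Our main contribution is to show that this can always be done. For every concept class, the optimal randomized and deterministic bounds with delay $k$ satisfy
$$kM=\mathrm{Rand}_k\le \mathrm{Det}_k=L_k\le (k+1)M ,$$
where $L_k$ is a combinatorial dimension defined in Sect. 3. The coefficient $k+1$ is optimal for every $k$. The upper-bound comes from an efficient transformation that works for any algorithm and any finite set of labels, and it does not need to know $k$.

Section 4 treats Mesterharm's delay multi-sets $\mathcal D$. His deterministic bound is $F(\mathcal D,2M)$, for a function $F$ recalled there. We obtain $F(\mathcal D,M)$ plus a term that is of lower order when $F(\mathcal D,M)/M$ is large. Section 5 gives applications to linear-threshold functions and experts.

We borrow several ideas. Our transformation is a rotor walk [9], and its rotors use the Jefferson–D'Hondt apportionment rule [10]. Guessing missing feedback is also the basis of optimistic algorithms for delayed convex losses [7]. The dimension $L_k$ adapts the tree arguments of [2, 3], and the lower-bound repeats instances as in [1, 4].

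## 2 Notation

Let $X$ be a set of instances and $Y$ a finite set of labels. An example is a pair $(x,y)$. An *adversary* is a nonempty, prefix-closed set of finite sequences of examples, and its members are called *legal*. A *subset adversary* is closed under taking subsequences [1]. A *repeating adversary* is closed under replacing an example by two consecutive copies. The sequences consistent with a concept class form an adversary of both kinds. So do the sequences labeled by a concept that shifts a bounded number of times.

The label of trial $t$ has a delay $\delta_t\ge1$. It arrives, marked with its trial number, just before trial $t+\delta_t$. The algorithm is not told $\delta_t$ in advance. The examples and delays do not depend on the algorithm's coin flips.

We describe a traditional algorithm $B$ by the probability $p(y\mid\sigma,x)$ that it predicts $y$ on instance $x$ after the examples $\sigma$. If $B$ is undefined on an illegal history, we let it predict a fixed label there. For a sequence $s$ with prefixes $s_t$, let
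$$\ell_t=1-p(y_t\mid s_{t-1},x_t),\qquad\text{so that}\qquad E[\mathrm{Mist}(B,s)]=\sum_t\ell_t .$$

Let $M$ be the infimum over $B$ of the worst-case expected number of mistakes on legal sequences. We assume that $M$ is finite. Let $\mathrm{Rand}_k$ and $\mathrm{Det}_k$ be the corresponding optimal bounds for randomized and deterministic algorithms when all delays are at most $k$. We write $z_+=\max(z,0)$.

Two facts about $\mathrm{Rand}_k$ are known [1, 4]. For a repeating adversary, $\mathrm{Rand}_k\ge kM$, since a traditional algorithm can give $k$ copies of each instance to a delayed algorithm and average its predictions. For a subset adversary, $\mathrm{Rand}_k\le kM$, since one can run a separate copy of $B$ on each residue class of trials modulo $k$.

## 3 Bounded Delays

In this section, we determine $\mathrm{Det}_k$. We need two lemmas, one about rounding a distribution and one about trees.

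A *rotor* for a distribution $p$ on $Y$ has a counter $n_y$ for each label, initially 0. When it is turned, it outputs a label $y$ that maximizes $p_y/(n_y+1)$ and increments $n_y$. Ties are broken in a fixed order. The following is a standard property of this rule.

**Lemma 1.** *After $n$ turns, $n-n_y\le(n+1)(1-p_y)$ for every $y$. If $n\le k$ and $kp_y$ is an integer, then also $n-n_y\le k(1-p_y)$.*

*Proof.* Let $z\ne y$. If $z$ has been output, then its last selection shows that $p_z/n_z\ge p_y/(n_y+1)$. Therefore $n_zp_y\le(n_y+1)p_z$, and this also holds when $n_z=0$. Summing over $z\neq y$ gives $(n-n_y)p_y\le(n_y+1)(1-p_y)$, which rearranges to the first claim.

The second claim is trivial if $p_y=0$. Otherwise the first claim gives $n-n_y<k(1-p_y)+1$, and both sides are integers. □

A *tree* is a finite rooted tree in which each internal node carries an instance and has $j\ge1$ outgoing edges with distinct labels. Each path from the root spells a sequence of examples. The tree is *legal after $\sigma$* if appending any of these sequences to $\sigma$ gives a legal sequence.

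**Definition 1.** *The $k$-rank of a leaf is 0. The $k$-rank of a node whose children have $k$-ranks $r_1,\dots,r_j$ is*
$$\left\lceil\frac{(j-1)k+r_1+\dots+r_j}{j}\right\rceil .$$
*For legal $\sigma$, let $L_k(\sigma)$ be the supremum of the $k$-rank of the root over all trees legal after $\sigma$. For illegal $\sigma$, let $L_k(\sigma)=-\infty$. We write $L_k$ for the value at the empty sequence.*

**Lemma 2.** *For every adversary, $L_k\le(k+1)M$. For every legal $\sigma$ and every instance $x$,*
$$\sum_{y\in Y}\big(k-L_k(\sigma)+L_k(\sigma(x,y))\big)_+\le k. \tag{1}$$

*Proof.* Take a legal tree and walk down from the root, choosing each edge uniformly. Let $e$ be the expected sum of $(j-1)/j$ over the internal nodes visited, where $j$ is the number of children. Any traditional algorithm errs at such a node with probability at least $(j-1)/j$, so $e\le M$. The rank of the node is at most
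$$(k+1)\frac{j-1}{j}+\frac{r_1+\dots+r_j}{j},$$
because rounding up adds at most $(j-1)/j$. By induction, the root has rank at most $(k+1)e$. This proves the first claim.

A node with one child has the rank of that child, so $L_k(\sigma)\le L_k$. Hence all the suprema are finite and attained.

For (1), let $J$ be the set of labels whose terms are positive. We may assume that $J$ is nonempty. Put $x$ at a root and attach an optimal tree for each $y\in J$. This gives
$$|J|\,L_k(\sigma)\ge(|J|-1)k+\sum_{y\in J}L_k(\sigma(x,y)),$$
which rearranges to (1). □

### 3.1 Algorithm

We call the transformed algorithm $RW$-$B$, for rotor walk. Its pseudo-code is in Fig. 1. In each trial it builds a complete labeled history, using the true labels that have arrived and guessing the others. Every possible history has its own rotor. The guesses are made afresh in each trial, but the rotors keep their counters. Successive trials are therefore spread over the plausible histories.

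> **Initialization**
> All rotor counters are 0.
>
> **Trials** $t=1,2,\dots$
> **Instance:** Store $x_t$.
> **Prediction:** Let $\sigma$ be the empty sequence. For $a=1$ to $t$:
> 1. If $y_a$ has arrived, set $z_a\leftarrow y_a$.
> 2. Otherwise obtain $z_a$ by turning the rotor of $\sigma$, whose distribution is $p(\cdot\mid\sigma,x_a)$.
> 3. Set $\sigma\leftarrow\sigma(x_a,z_a)$.
>
> Predict $z_t$.
> **Update:** Record the labels that arrive.

**Fig. 1.** Deterministic delayed algorithm $RW$-$B$

Suppose $B$ is given by deterministic procedures that compute its prediction distribution and update its state, and suppose the delays are at most $k$. The loop can then start at the oldest missing label, from a saved state of $B$. This costs $O(k)$ calls to $B$ per trial. A rotor is created when it is first turned and can be discarded when the label it guesses arrives, so at most $k^2$ rotors are stored.

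### 3.2 Upper-bound on Mistakes

Our first theorem holds separately for each sequence, so it needs no assumption on the adversary.

**Theorem 1.** *For every traditional algorithm $B$, every sequence $s$, and all finite delays,*
$$\mathrm{Mist}(RW\text{-}B,s)\le\sum_t\big\lfloor(\delta_t+1)\ell_t\big\rfloor .$$
*In particular, if all delays are at most $k$, there are at most $(k+1)E[\mathrm{Mist}(B,s)]$ mistakes. If in addition all probabilities of $B$ are multiples of $1/k$, there are at most $kE[\mathrm{Mist}(B,s)]$ mistakes.*

*Proof.* Suppose trial $t$ is a mistake. Let $a\le t$ be the first index at which the loop of that trial has $z_a\ne y_a$, and charge the mistake to $a$. All earlier labels in the loop were correct. Therefore $z_a$ was output by the rotor of the true history $s_{a-1}$.

This rotor is turned at most once per trial, and only in trials $a,\dots,a+\delta_a-1$. By Lemma 1, it outputs a label other than $y_a$ at most $\lfloor(\delta_a+1)\ell_a\rfloor$ times. Under the last assumption of the theorem, it does so at most $k\ell_a$ times. These numbers bound the mistakes charged to $a$, and summing over $a$ completes the proof. □

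**Theorem 2.** *For every adversary, $\mathrm{Det}_k\le L_k$.*

*Proof.* We construct an algorithm $B$. Given a legal $\sigma$ and an instance $x$, the terms of (1) are nonnegative integers with sum at most $k$. Increase one of them until the sum is $k$, and divide by $k$ to get $p(\cdot\mid\sigma,x)$. On a legal sequence,
$$k\ell_t\le L_k(s_{t-1})-L_k(s_t).$$
The right side telescopes, so $kE[\mathrm{Mist}(B,s)]\le L_k$. Now apply the last part of Theorem 1. □

### 3.3 Lower-bound on Mistakes

**Theorem 3.** *For every repeating adversary, $\mathrm{Det}_k\ge L_k$. This holds even if every delay equals $k$.*

*Proof.* Fix a deterministic algorithm and walk down a legal tree of rank $L_k$. At a node of rank $r$, present its instance $k$ times. None of these labels arrives before the last of the $k$ predictions, so the predictions do not depend on the label we choose.

Suppose label $y$ is predicted $n_y$ times. Let the outgoing edges have labels in $J$, and let $r_y$ be the rank of the child for $y$. Then
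$$\sum_{y\in J}(k-n_y+r_y)\ge(|J|-1)k+\sum_{y\in J}r_y .$$
The terms are integers, so some $y\in J$ has $k-n_y+r_y\ge r$. Give all $k$ copies this label and move to that child. This causes at least $r-r_y$ mistakes. On reaching a leaf we have caused at least $L_k$ mistakes, and the sequence is legal because the adversary is repeating. □

**Corollary 1.** *For every repeating adversary,*
$$kM\le\mathrm{Rand}_k\le\mathrm{Det}_k=L_k\le(k+1)M .$$
*In particular, $\mathrm{Det}_k\le(1+1/k)\,\mathrm{Rand}_k$.*

*Proof.* Combine Theorems 2 and 3, Lemma 2, and the lower-bound in Sect. 2. □

Some assumption on the adversary is needed for the last statement. If the legal sequences are all binary-labeled sequences of length at most $T$, then $\mathrm{Det}_k=T$ and $\mathrm{Rand}_k=T/2$ for every $k$.

Next we show that the factor $1+1/k$ cannot be lowered. Let $\alpha=\lfloor(k+1)/2\rfloor$ and $\beta=\lceil(k+1)/2\rceil$. Give a binary string $w$ a weight $\omega(w)$ by counting $\alpha$ for each 0 and $\beta$ for each 1. Let $T_n$ be the full binary tree whose internal nodes are the strings of weight less than $n$. Its leaves have weight between $n$ and $n+\beta-1$. Since $\alpha+\beta=k+1$, induction from the leaves shows that node $w$ has $k$-rank at least $n-\omega(w)$. Hence $T_n$ has rank at least $n$.

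**Theorem 4.** *For all $k,n\ge1$, there is a finite binary concept class with $\mathrm{Det}_k\ge n$ and $M\le(n+\beta-1)/(k+1)$. Therefore the supremum of $\mathrm{Det}_k/\mathrm{Rand}_k$ over concept classes with $0<M<\infty$ is exactly $1+1/k$.*

*Proof.* The instances are the internal nodes of $T_n$. Each leaf $z$ defines a concept that labels $x$ with 1 exactly when $x1$ is a prefix of $z$. This makes $T_n$ legal, so $\mathrm{Det}_k\ge n$.

A traditional algorithm can keep a known prefix $w$ of the target $z$, initially empty. On instance $x$ it acts as follows.

- If $x=w$, it predicts 1 with probability $\alpha/(k+1)$ and then appends the true label to $w$.
- If $x$ properly extends $w$, it predicts 0. On a mistake it replaces $w$ by $x1$, which adds weight at least $\alpha+\beta$.
- Otherwise the label is 1 exactly when $x1$ is a prefix of $w$, so it predicts correctly.

In every case, the probability of a mistake is at most the increase in $\omega(w)$ divided by $k+1$. This proves the bound on $M$. For the last claim, use $\mathrm{Rand}_k=kM$, let $n$ grow, and apply Corollary 1. □

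## 4 Delays Chosen from a Multi-set

In this section, a subset adversary takes its delays without replacement from a known multi-set $\mathcal D$, which may contain infinite delays. Let $\mu_k$ be the number of elements of $\mathcal D$ greater than $k$. For real $C\ge0$, define
$$F(\mathcal D,C)=\min_{k\in\{0,1,2,\dots\}}\,(kC+\mu_k).$$
For positive integers $C$, this is the function in Lemma 1 of [1]. Indeed, if $\mathcal D$ has $d_i$ elements equal to $i$, the partial sums in that lemma satisfy $S_i=\min(S_{i-1}+d_i,\,iC)$, which unrolls to our formula. The best deterministic bound obtained from [1] is $F(\mathcal D,L_1)$, and $L_1$ can be $2M$.

Theorem 1 is not enough here, because one very late label can spoil many guessed histories. We need an algorithm that controls its mistakes on the remaining trials whichever labels turn out to be late.

We work with blocks of $b$ trials. Fix a legal sequence $\sigma$, called the *base*, and number the positions in a block $1,\dots,b$. A *scenario* $v$ assigns labels to some of these positions. Let $|v|$ be the size of its domain, and let $\sigma v$ be $\sigma$ followed by the corresponding examples in trial order. Define
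$$U(v)=\big(b-L_b(\sigma)+L_b(\sigma v)\big)_+ .$$
The empty scenario has $U=b$.

**Lemma 3.** *Passing to a subsequence cannot decrease $L_b$, and restricting a scenario cannot decrease $U$. If $v$ is defined only on positions before $i$, and $v^y$ extends it with label $y$ at $i$, then $\sum_yU(v^y)\le U(v)$.*

*Proof.* For a subset adversary, a tree that is legal after a sequence is legal after each of its subsequences. This proves the first sentence.

For the second, suppose that $j\ge1$ of the terms are positive. Then $\sigma v$ is legal. Put $\Delta=L_b(\sigma)-L_b(\sigma v)\ge0$. By (1) at $\sigma v$, the sum is at most $b-j\Delta\le b-\Delta\le U(v)$. □

### 4.1 Algorithm

Let $\hat y_j$ be the prediction at position $j$ of the current block. Let $g_i(v)$ be the number of positions before $i$ on which $v$ is undefined. A scenario $v$ is *urgent at $i$* if

1. its last defined position is $i$,
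2. $v(j)\ne\hat y_j$ at all its earlier defined positions, and
3. $U(v)>g_i(v)$.

The block algorithm $BL(k,b)$ follows an urgent scenario whenever there is one. Its pseudo-code is in Fig. 2. Call a trial *timely* if its delay is at most $k$. Let $\sigma_m$ be the sequence of timely examples in the first $m$ blocks, with $\sigma_m$ empty for $m\le0$.

> **Initialization**
> $h\leftarrow\lceil(k-1)/b\rceil+1$.
>
> **Trials** at position $i$ of block $m$
> **Instance:** Store the instance.
> **Prediction:** Use the base $\sigma_{m-h}$. If some scenario is urgent at $i$, select the first such $v$ in a fixed order and predict $v(i)$. Otherwise predict a fixed label.
> **Update:** Record the timely labels that arrive.

**Fig. 2.** Deterministic delayed algorithm $BL(k,b)$

Since $(h-1)b\ge k-1$, the base is known when block $m$ begins. The algorithm searches over scenarios and evaluates $L_b$, so we do not claim that it is efficient.

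### 4.2 Upper-bound on Mistakes

**Lemma 4.** *Consider one block with base $\sigma$. Suppose $\sigma v$ is legal and $v$ disagrees with the prediction at every position in its domain. Then $|v|\le L_b(\sigma)-L_b(\sigma v)$.*

*Proof.* Assume not. Then $U(v)>b-|v|=g_{b+1}(v)$, where the missing positions of a short final block count as undefined. By Lemma 3, for every $i$ in the domain of $v$, the restriction of $v$ to $\{1,\dots,i\}$ was urgent at $i$. Hence the algorithm selected some urgent scenario at each of these positions.

We build a list of scenarios, moving backwards through the block. Put $v_0=v$ and $i_0=b+1$. Given $v_0,\dots,v_r$, let $i_{r+1}$ be the last position before $i_r$ on which all of them are defined. Let $v_{r+1}$ be the scenario selected at that position. Stop when there is no such position, and let $v_q$ be the last scenario.

Consider a position $j\le b$ other than $i_1,\dots,i_q$, and take the largest $r$ with $i_r>j$. By construction, some $v_{r'}$ with $r'\le r$ is undefined at $j$. Since $j<i_{r'}$, this position is counted in $g_{i_{r'}}(v_{r'})$. There are $b-q$ such positions, so
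$$\sum_{r=0}^qU(v_r)\ \ge\ \sum_{r=0}^q\big(g_{i_r}(v_r)+1\big)\ \ge\ (b-q)+(q+1)=b+1. \tag{2}$$

Now form the tree of all labelings of initial segments of $i_q<i_{q-1}<\dots<i_1$. Let $\bar v_r$ be the restriction of $v_r$ to these positions. The scenario $\bar v_0$ is defined on all of them, and for $r\ge1$ the scenario $\bar v_r$ is defined exactly on $i_q,\dots,i_r$. Thus each $\bar v_r$ is a node of the tree.

If $r<r'$, then $\bar v_{r'}$ agrees with the prediction at $i_{r'}$ and $\bar v_r$ disagrees with it. These nodes are therefore distinct, and none is an ancestor of another. By Lemma 3, the value of $U$ at a node is at least its sum over the children. Consequently
$$\sum_{r=0}^qU(v_r)\le\sum_{r=0}^qU(\bar v_r)\le U(\emptyset)=b,$$
which contradicts (2). □

**Theorem 5.** *Against a subset adversary, for all $k,b\ge1$, the algorithm $BL(k,b)$ makes at most*
$$\big(\lceil(k-1)/b\rceil+1\big)L_b+\mu_k$$
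*mistakes.*

*Proof.* At most $\mu_k$ trials are not timely. In block $m$, let $v$ assign the true labels to the timely trials that are mistakes. Then $\sigma_{m-h}v$ is a subsequence of the legal sequence $\sigma_m$. By Lemmas 3 and 4,
$$|v|\le L_b(\sigma_{m-h})-L_b(\sigma_m).$$
Over each residue class of $m$ modulo $h$, these terms telescope to at most $L_b$. □

Taking $b=1$ recovers the bound $kL_1+\mu_k$ of [1]. Longer blocks remove the factor of 2.

**Corollary 2.** *For every subset adversary and every $\mathcal D$ with $F(\mathcal D,M)$ finite, some deterministic algorithm makes at most*
$$F(\mathcal D,M)+3\sqrt{M\,F(\mathcal D,M)}$$
*mistakes.*

*Proof.* Let $k$ attain the minimum in $F(\mathcal D,M)$. If $k=0$, there are at most $F(\mathcal D,M)$ trials. Otherwise take $b=\lfloor\sqrt k\rfloor$. Since $h\le(k-2)/b+2$,
$$h(b+1)\le k+k/b+2b\le k+3\sqrt k .$$
The last step holds for every $b$ between $\sqrt k/2$ and $\sqrt k$. By Lemma 2 and Theorem 5, there are at most $kM+\mu_k+3\sqrt k\,M$ mistakes. Finally, $kM\le F(\mathcal D,M)$. □

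### 4.3 Lower-bound on Mistakes

If $\mathcal D$ consists of infinitely many copies of $k$, then $F(\mathcal D,M)=kM$. By Corollary 1, the leading coefficient in Corollary 2 cannot be lowered. By Theorem 4, an additional term of $(1-o(1))M$ is sometimes necessary.

A term of $M$ is also sufficient if each delay is announced with its instance. In that case, we run the algorithm of Theorem 2 on the timely trials alone and make at most $(k+1)M+\mu_k=F(\mathcal D,M)+M$ mistakes, for the minimizing $k$. We do not know whether the larger term in Corollary 2 is necessary when the delays are not announced.

## 5 Linear-threshold Functions and Experts

In this section, we apply Sect. 3 to two classical problems.

In the first problem, the instances lie in the Euclidean unit ball of dimension at least $n$, and the labels are $\pm1$. A sequence is legal if some $u$ with $\|u\|^2\le n$ has $y_t\,u\cdot x_t\ge1$ for all $t$. In other words, the margin is at least $1/\sqrt n$. Applied to the Perceptron, the transformations of [1, 4] give a bound of $kn$.

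**Theorem 6.** *For this problem, a deterministic algorithm using $O(k)$ vector operations per trial makes at most $(k+1)n/2$ mistakes when the delays are at most $k$. Moreover $\mathrm{Det}_k\ge\lceil k/2\rceil n$, so the algorithm is exactly optimal for odd $k$.*

*Proof.* We use a passive-aggressive style update [11] with a randomized prediction in the spirit of [12]. Algorithm $B$ starts with $w=0$. On instance $x$, it computes $z=w\cdot x$ and predicts against the sign of $z$ with probability $(1-|z|)_+^2/2$. Given the label, it sets $\tau=(1-yz)_+$ and $w\leftarrow w+\tau yx$.

The update decreases $\|w-u\|^2$ by at least $2\tau(1-yz)-\tau^2=\tau^2$. The probability of a mistake is at most $\tau^2/2$, because $(1-|z|)_+^2+(1+|z|)^2\ge2$. Hence $B$ makes at most $n/2$ expected mistakes, and Theorem 1 gives the upper-bound.

A complete binary tree that queries $n$ orthonormal vectors is legal and has $k$-rank $\lceil k/2\rceil n$. Theorem 3 gives the lower-bound. □

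In the second problem, an instance lists the binary predictions of $N$ experts, and one expert is always correct. Transforming the Halving algorithm as in [1, 4] gives a bound of $k\lfloor\log_2N\rfloor$. With $\alpha$ and $\beta$ as in Sect. 3.3, let $\rho>1$ solve $\rho^{-\alpha}+\rho^{-\beta}=1$.

**Theorem 7.** *For $N$ experts, $\log_\rho N-\beta<\mathrm{Det}_k\le\log_\rho N$. For $k=2$, the exact value is the largest $r$ with $f_r\le N$, where $f_{-1}=f_0=1$ and $f_r=f_{r-1}+f_{r-2}$.*

*Proof.* Different leaves of a legal tree need different correct experts. Conversely, any binary tree with at most $N$ leaves can be made legal by assigning an expert to each leaf. Therefore $\mathrm{Det}_k$ is the largest $k$-rank of a binary tree with at most $N$ leaves.

If a node of rank $r$ has two children of ranks $r-a$ and $r-c$, then $a+c\le k+1$. As $a$ and $c$ are integers, convexity gives $\rho^{-a}+\rho^{-c}\ge\rho^{-\alpha}+\rho^{-\beta}=1$. By induction, a tree of rank $r$ has at least $\rho^r$ leaves. This proves the upper-bound.

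The leaves of $T_n$ satisfy $\sum_z\rho^{-\omega(z)}=1$, so there are at most $\rho^{n+\beta-1}$ of them. Taking $n=\lfloor\log_\rho N\rfloor-\beta+1$ proves the lower-bound, which is trivial if this $n$ is not positive.

For $k=2$, the tree $T_r$ has $f_r$ leaves. In the other direction, a node of rank $r\ge1$ either has a child of rank at least $r$, or has two children of ranks at least $r-1$ and $r-2$. By induction, it has at least $f_r$ leaves below it. □

With a delay of two trials, the optimal bound is thus about $1.44\log_2N$, compared with $2\log_2N$ from Halving.

## 6 Conclusion

We have determined the optimal deterministic mistake bound with delay $k$ for every concept class, and more generally for every repeating adversary. By Theorems 1–3, it is exactly $k$ times the optimal traditional bound among algorithms whose probabilities are multiples of $1/k$. In this sense, a delay of $k$ trials gives a deterministic algorithm a $k$-sided die. The familiar factor of 2 between deterministic and randomized learning is the case $k=1$ of the factor $1+1/k$.

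Two questions remain for delay multi-sets. One is whether $F(\mathcal D,M)+O(M)$ mistakes suffice when the delays are not announced. The other is whether an efficient transformation can achieve Corollary 2.
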